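# The cost of checking a sparse drift from stochastic snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high dimensional drift can be estimated one component at a time, from short snapshots of a coordinate and its inputs, provided that the inputs have been listed correctly. We determine what it costs to check the list. The setting is a stationary stochastic differential equation on a torus of fixed dimension, with smooth drift and unit noise, observed through independent snapshots of four frames at spacing $\tau$. Snapshots of one coordinate and its listed inputs cannot perform the check, however many are taken. We construct drifts for which a small misfit $\epsilon$ takes order $(\epsilon\tau)^{-4}$ snapshots to detect, even if each snapshot reveals all the increments and all but one of the starting values. With that last value, order $\tau^{-1}$ snapshots suffice for fixed $\epsilon$ and small $\tau$. The lower bound is sharp when $\tau$ is at most a small multiple of $\epsilon^2$. It is attained by recording two coordinates and their listed inputs at a time, whatever the order of the omitted interactions.

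## 1 Introduction

Networks of noisy oscillators, like many systems with interacting parts, are described by stochastic differential equations (SDEs). We consider the equation
$$dX(t)=V(X(t))\,dt+dW(t) \tag{1}$$
on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Here $W$ is a standard Brownian motion and the drift $V$ is unknown.

Das [1] estimates the drift of an SDE from snapshots of four frames, as the conditional expectation of Stanton's third order difference [2]. For large systems, [1, Sec. 5] assumes that each component $V_i$ depends only on a small set $S_i$ of input coordinates. It is then enough to record the *causally complete snapshots*
$$\big(X_{S_i}(0),\;X_i(0),\,X_i(\tau),\,X_i(2\tau),\,X_i(3\tau)\big), \tag{2}$$
where $\tau$ is the sampling interval. The system never has to be measured as a whole.

The sets $S_i$ are fixed before the data are taken, and they may be wrong. In that case regression on (2) targets the conditional expectation of $V_i$ given $x_{S_i}$, under the stationary law $\mu_V$. Even with unlimited data and $\tau\to0$, it leaves the residual
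$$\operatorname{res}(V)^2:=\sum_{i=1}^d\int\big(V_i-\mathbb E_{\mu_V}[V_i\mid x_{S_i}]\big)^2\,d\mu_V .$$
This article asks whether the sparsity assumption can be replaced by a check on the data, still without measuring the whole system. We assume only smoothness.

**Assumption 1.** Sets $S_1,\dots,S_d\subset\{1,\dots,d\}$ of size at most $m$ are given, where $1\le m\le d-2$. The drift lies in the class $\mathcal V$ of $C^s$ vector fields whose components, and their partial derivatives up to order $s$, are bounded by $K>0$. Here $s\ge\max(6,m)$.

Throughout, $c$ and $C$ are positive constants depending only on $d,m,s,K$, while $C_K$ depends only on $K$. The measure $dx$ is the uniform probability on the torus, and $\|\cdot\|$ is the norm of $L^2(dx)$. The stationary law is unique. By the Harnack and Schauder estimates [3] it has a $C^2$ density with
$$c\le\mu_V\le C,\qquad|\nabla\mu_V|\le C. \tag{3}$$

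**Assumption 2.** Each snapshot is taken from a new, independent, stationary solution of (1). The choice of what to record may depend on the earlier snapshots.

We compare four kinds of snapshot.

1. A *single* snapshot is the vector (2) for one index $i$.
2. A *paired* snapshot consists of the vectors (2) for two indices $i\ne j$, taken from the same solution. It involves at most $2m+2$ coordinates.
3. An *incomplete* snapshot consists of all the increments $X(t)-X(0)$, $0\le t\le3\tau$, and all the starting values except one, $X_h(0)$. The observer chooses $h$.
4. A *full* snapshot consists of $X(0),X(\tau),X(2\tau),X(3\tau)$.

An incomplete snapshot determines every record of duration $3\tau$ that omits the coordinate $h$. When $d\ge2m+3$, every paired snapshot is such a record.

Let $\mathcal V_0$ be the set of $V\in\mathcal V$ for which each $V_i$ depends only on $x_{S_i}$. An *$(\epsilon,\delta)$-test* accepts each $V\in\mathcal V_0$, and rejects each $V\in\mathcal V$ with $\operatorname{res}(V)\ge\epsilon$, with probability at least $1-\delta$. For $d\ge2m+3$, small $\epsilon$, $\tau\le c\epsilon^2$ and $\delta\le1/8$, our results are as follows.

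| Kind of snapshot | Number needed for an $(\epsilon,\delta)$-test |
|---|---|
| single | no number suffices |
| paired | of exact order $(\epsilon\tau)^{-4}\log(1/\delta)$ |
| incomplete | of exact order $(\epsilon\tau)^{-4}\log(1/\delta)$ |
| full | at most $C(\epsilon)\,\tau^{-1}\log(1/\delta)$ |

Thus withholding one number from each snapshot raises the cost from order $\tau^{-1}$ to order $\tau^{-4}$. Withholding everything else outside a paired snapshot changes only the constant.

Lower bounds for learning a fully observed drift were proved by Bento, Ibrahimi and Montanari [4]. Under partial observation, couplings have been recovered from two-point correlations for linear or linearized dynamics [5, 6]. Schwank and Drton [7] identify nonlinear drifts from the whole stationary density, with the dependency graph given. Here the graph is in question, and the omitted interaction may be nonlinear and may involve more coordinates than are ever recorded together. We know of no earlier rate for this problem.

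Two of our ingredients come from probability theory. An interacting coordinate can look like a free one because of intertwining [8], and our example for single snapshots adapts the wave equation construction of Pal and Shkolnikov [9]. Our test uses the functions
$$q_V=\operatorname{div}V+|V|^2,\qquad\Omega^V_{ij}=\partial_iV_j-\partial_jV_i .$$
The fields $\nabla q_V$ and $\Omega^V$ encode the reciprocal characteristics of Krener and Clark [10, 11], which determine the bridges of a diffusion (see also [12]). We show that the mean square errors in $q$ and $\Omega$ can be assembled from paired snapshots. Together with the mean velocity, they control the whole error in the drift.

**Outline.** Section 2 describes the test. Section 3 states the main theorems and proves the upper bound. Section 4 constructs the examples that prove the lower bounds. Section 5 gives an identity that holds without constants in every dimension, and Section 6 concludes.

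## 2 The technique

Both the test and the main lower bound are built from the operators
$$L=\tfrac12\textstyle\sum_i\partial_i^2+V\cdot\nabla,\qquad D_i=\partial_i+V_i .$$
A *word* $w$ is a product of these operators. Its *weight* $|w|$ counts each $D_i$ once and each $L$ twice. We write $w1$ for the result of applying $w$ to the constant function $1$. The first lemma shows that certain words can be read from two coordinates, at a cost set by their weight. The use of Hermite polynomials in its proof is familiar from short time likelihood expansions [13].

**Lemma 1.** *Let $w$ be a word of weight at most four in two letters $D_i,D_j$, or the word $D_iLD_i$. There is a function $Z_w$ of $\tau$ and of the four frames of $(X_i,X_j)$ such that, for all $V\in\mathcal V$, all starting points $x$ and all $\tau\le1$,*
$$|\mathbb E_xZ_w-w1(x)|\le C_Kd^3\tau,\qquad\mathbb E_xZ_w^2\le C_K\tau^{-|w|}.$$

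*Proof.* We first use increments lifted to $\mathbb R^d$. Define the polynomials $H_\alpha$ by
$$e^{z\cdot\xi-t|z|^2/2}=\sum_\alpha\frac{z^\alpha}{\alpha!}H_\alpha(\xi,t).$$
They satisfy $\partial_lH_\alpha=\alpha_lH_{\alpha-e_l}$ and $(\partial_t+\frac12\sum_l\partial_l^2)H_\alpha=0$. For $|\alpha|\le4$ put
$$P_\alpha(t)f(x)=\mathbb E_x\big[H_\alpha(X(t)-x,t)\,f(X(t))\big].$$
Each $X_l(t)-x_l$ differs from $W_l(t)$ by at most $Kt$. Hence $\|P_\alpha(t)f\|_\infty\le C_Kt^{|\alpha|/2}\|f\|_\infty$ for $t\le1$. For $f\in C^2$, Itô's formula gives
$$P_\alpha(t)f=\mathbf 1_{\alpha=0}\,f+\int_0^t\Big[P_\alpha(t')Lf+\sum_l\alpha_lP_{\alpha-e_l}(t')D_lf\Big]dt' .$$

Substitute this identity into itself, stopping each branch when the word acting on $f$ reaches weight $r$ or $r+1$. A letter $L$ gains a factor $\tau$. A letter $D_l$ lowers $|\alpha|$ by one, and so gains a factor $\tau^{1/2}$. For the bounded operators $\hat P_\alpha=\tau^{-|\alpha|/2}P_\alpha(\tau)$ we obtain
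$$\hat P_\alpha f=\sum_{p<r}\tau^{p/2}A_{\alpha,p}f+O\Big(\tau^{r/2}\max_{r\le|w'|\le r+1}\|w'f\|_\infty\Big), \tag{4}$$
where $A_{\alpha,p}$ is a fixed linear combination of words of weight $p$.

A boundary term appears only after the multi-index has been reduced to zero. So $A_{\alpha,p}=0$ unless $p-|\alpha|\in\{0,2,4,\dots\}$. The leading term $A_{\alpha,|\alpha|}$ is the average $D^{(\alpha)}$ of all orderings of the factors of $\prod_lD_l^{\alpha_l}$. Also $A_{0,2}=L$.

Let $\xi^1,\xi^2,\xi^3$ be the three increments of the snapshot. For $\alpha,\beta,\gamma$ supported on $\{i,j\}$, with total degree $k\le4$, set
$$Z=\tau^{-k}H_\alpha(\xi^1,\tau)H_\beta(\xi^2,\tau)H_\gamma(\xi^3,\tau).$$
Then $\mathbb E_xZ^2\le C_K\tau^{-k}$. By the Markov property, $\mathbb E_xZ=\tau^{-k/2}\hat P_\alpha\hat P_\beta\hat P_\gamma1(x)$.

Apply (4) from the inside out with $r=k+2$, expanding a term that already carries $\tau^{p/2}$ only to order $r-p$. Only words of weight at most seven act on $1$. Such a word involves at most six derivatives of $V$ and at most three letters $L$, so the result is bounded by $C_Kd^3$. Therefore
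$$\big|\mathbb E_xZ-D^{(\alpha)}D^{(\beta)}D^{(\gamma)}1(x)\big|\le C_Kd^3\tau .$$
This covers every word in $D_i,D_j$ with at most three runs of equal letters. The two alternating words of length four follow from
$$D_iD_jD_iD_j=2D_iD^{(e_i+e_j)}D_j-D_i^2D_j^2 .$$

For $D_iLD_i$ take $Z=\tau^{-3}\xi^1_i(\xi^3_i-\xi^2_i)$, whose second moment is at most $C_K\tau^{-4}$. Its mean is $\tau^{-2}\hat P_{e_i}(\hat P_0-\mathrm{Id})\hat P_{e_i}1$. The same expansion with $r=6$ shows that this is within $C_Kd^3\tau$ of $D_iLD_i1$.

Finally, replace each lifted increment by its representative in $(-\pi,\pi]$, which can be read from the frames. This does not increase its absolute value, and changes it with probability at most $C_Ke^{-1/\tau}$. Both bounds are preserved. ∎

By a *moment of weight $|w|$* we mean an integral $\int\varphi\cdot w1\,d\mu_V$, where $w$ is a word in $D_i,D_j$ and $\varphi$ is a known function of $x_{S_i\cup S_j}$ with $|\varphi|\le C$. For $|w|\le4$, the statistic $\varphi(X(0))Z_w$ is available from a paired snapshot. It estimates the moment with bias at most $C\tau$ and variance at most $C\tau^{-|w|}$.

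Write $\bar V=\int V\,d\mu_V$ for the mean velocity. We compare $V$ with a candidate $B$ through
$$\Phi(V,B)=\int(q_V-q_B)^2d\mu_V+\sum_{i<j}\int(\Omega^V_{ij}-\Omega^B_{ij})^2d\mu_V+|\bar V-\bar B|^2 .$$
The vector $\bar B=\int B\,d\mu_B$ is computed from $B$ without data.

The functions $q_V$ and $\Omega^V_{ij}$ may depend on every coordinate. Their mean squares are nevertheless sums of moments, because of the operator identities
$$[D_i,D_j]=\Omega^V_{ij},\qquad\sum_iD_i^2=2L+q_V .$$
Indeed $L1=0$ and $\int Lq_V\,d\mu_V=0$, so $\int q_V^2\,d\mu_V=\sum_{i,j}\int D_i^2D_j^21\,d\mu_V$. With $q_{B,i}=\partial_iB_i+B_i^2$, we get
$$\begin{aligned}\Phi(V,B)={}&\sum_{i,j}\int\Big(D_i^2D_j^21-2q_{B,j}\,D_i^21+q_{B,i}\,q_{B,j}\Big)d\mu_V\\&+\sum_{i<j}\int\Big([D_i,D_j]^21-2\Omega^B_{ij}\,[D_i,D_j]1+(\Omega^B_{ij})^2\Big)d\mu_V\\&+\sum_i\Big(\int D_i1\,d\mu_V-\bar B_i\Big)^2 .\end{aligned} \tag{5}$$
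If $B\in\mathcal V_0$, every integral in (5) is a combination of moments of weight at most four. Those that depend on $B$ have weight at most two.

**Algorithm 1.** Checking the input sets.

- **Input.** $n$ paired snapshots for each pair $i<j$.
- **Parameters.** A threshold $\theta>0$, a finite set $\mathcal N\subset\mathcal V_0$, and the block counts for Step 1.
- **Output.** Accept or reject.
- **Steps.**
  1. For each $B\in\mathcal N$, estimate each moment in (5) by a median of block means of $\varphi(X(0))Z_w$.
  2. Insert these estimates in (5) to obtain $\hat\Phi(B)$.
  3. Accept if and only if $\min_{B\in\mathcal N}\hat\Phi(B)\le2\theta$.

## 3 Convergence analysis

Our main result limits every method that leaves some coordinate out of each snapshot.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, there is $c>0$ with the following property. For $\epsilon\le c$, $\tau\le1$ and $\delta\le1/8$, every $(\epsilon,\delta)$-test based on $N$ incomplete snapshots has*
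$$\boxed{\,N\ge c\,(\epsilon\tau)^{-4}\log(1/\delta).\,}$$

When $d\ge2m+3$ this applies to paired snapshots, and the next theorem shows that they attain it.

**Theorem 2 (Matching upper bound).** *Under Assumptions 1 and 2, there are $c,C>0$ with the following property. For $\epsilon\le1$, $\tau\le c\epsilon^2$ and $\delta\le1/8$, Algorithm 1 with suitable parameters is an $(\epsilon,\delta)$-test using at most $C(\epsilon\tau)^{-4}\log(1/\delta)$ paired snapshots.*

The snapshots (2) cannot replace paired ones, even if they are made infinitely long.

**Theorem 3 (Single snapshots do not suffice).** *Under Assumption 1, there is an analytic $V\in\mathcal V$ with $\operatorname{res}(V)\ge c$ such that, for every $i$, the stationary law of*
$$\big(X_{S_i}(0),\,(X_i(t))_{t\ge0}\big)$$
*is the same as for the zero drift. Hence, under Assumption 2, single snapshots admit no $(\epsilon,\delta)$-test with $\epsilon\le c$ and $\delta<1/2$.*

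Theorems 1 and 3 are proved in Section 4. Theorem 2 rests on the fact that $\Phi$ detects every kind of error, including the gradient errors that $\Omega$ misses.

**Lemma 2.** *For all $V,B\in\mathcal V$,*
$$c\,\|V-B\|_{H^1}^2\le\Phi(V,B)\le C\,\|V-B\|_{H^1}^2 .$$

We prove the lemma in three steps and then deduce Theorem 2. Put $F=V-B$. Let $J_V=\mu_VV-\frac12\nabla\mu_V$ be the stationary current. It is divergence free and has mean $\bar V$.

**Comparing the currents.** The first estimate is a known one (cf. [14]), and we include its proof. With $\rho=\mu_V/\mu_B$,
$$J_V=\rho J_B+\mu_V\big(F-\tfrac12\nabla\log\rho\big). \tag{6}$$
Integrate (6) against $\nabla\log\rho$. The terms $\int J_V\cdot\nabla\log\rho\,dx$ and $\int J_B\cdot\nabla\rho\,dx$ vanish, which leaves
$$\int|\nabla\log\rho|^2d\mu_V=2\int F\cdot\nabla\log\rho\,d\mu_V .$$
By Cauchy–Schwarz and (3), $\|\nabla\rho\|\le C\|F\|$. Since $\int\rho\,d\mu_B=1$, the Poincaré inequality gives $\|\rho-1\|\le C\|F\|$. Using (6) and (3) again,
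$$\|\mu_V-\mu_B\|+\|J_V-J_B\|\le C\|F\|. \tag{7}$$
In particular $|\bar V-\bar B|\le C\|F\|$. We also have
$$q_V-q_B=\operatorname{div}F+(V+B)\cdot F,\qquad\Omega^V-\Omega^B=\Omega^F. \tag{8}$$
The upper bound in Lemma 2 follows.

**An identity for the error.** Integration by parts and (8) give
$$2\int J_V\cdot F\,dx=\int\big(q_V-q_B+|F|^2\big)d\mu_V,\qquad2\int J_B\cdot F\,dx=\int\big(q_V-q_B-|F|^2\big)d\mu_B .$$
When $J_V=0$, the first of these is Hyvärinen's score matching identity [15]. Subtracting them,
$$\int|F|^2(\mu_V+\mu_B)\,dx=2\int(J_V-J_B)\cdot F\,dx-\int(q_V-q_B)(\mu_V-\mu_B)\,dx. \tag{9}$$

**Bounding the right side.** The Fourier coefficient of $J_V-J_B$ at a frequency $k\ne0$ is orthogonal to $k$. The part of $\hat F(k)$ orthogonal to $k$ has squared length
$$|k|^{-2}\sum_{i<j}|k_i\hat F_j(k)-k_j\hat F_i(k)|^2 .$$
Writing $\|\Omega^F\|^2=\sum_{i<j}\|\Omega^F_{ij}\|^2$, Parseval's identity therefore gives
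$$\Big|\int(J_V-J_B)\cdot F\,dx\Big|\le|\bar V-\bar B|\,\|F\|+\|J_V-J_B\|\,\|\Omega^F\| .$$
Insert this in (9) and use (3) and (7). The result is $\|F\|^2\le C\|F\|\sqrt\Phi$, so $\|F\|^2\le C\Phi$. By (8),
$$\|\nabla F\|^2=\|\operatorname{div}F\|^2+\|\Omega^F\|^2\le C\Phi .$$
This proves Lemma 2. ∎

**Choosing the parameters.** For $B\in\mathcal V_0$ we have $\operatorname{res}(V)\le\|V-B\|_{L^2(\mu_V)}$. By Lemma 2 there is a constant $\kappa\in(0,1]$ such that, with $\theta=\kappa\epsilon^2$,
$$\operatorname{res}(V)\ge\epsilon\quad\Longrightarrow\quad\Phi(V,B)\ge4\theta\ \text{ for all }B\in\mathcal V_0 .$$
Let $\mathcal N$ be a $c\epsilon$-net of $\mathcal V_0$ in the $C^1$ norm. If $c$ is small, Lemma 2 also gives
$$V\in\mathcal V_0\quad\Longrightarrow\quad\min_{B\in\mathcal N}\Phi(V,B)\le\theta .$$
So the algorithm is correct whenever $|\hat\Phi(B)-\Phi(V,B)|\le\theta$ for all $B\in\mathcal N$. This holds if each moment is estimated to within $\eta=c\theta$.

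A bounded set in $C^{s-1}(\mathbb T^m)$ has metric entropy at most $C\epsilon^{-m/(s-1)}$ at scale $c\epsilon$ in the uniform norm [16]. We apply this to the components of $B\in\mathcal V_0$ and their first derivatives. It allows us to take
$$\log|\mathcal N|\le C\epsilon^{-m/(s-1)}\le C\epsilon^{-2}\le C\tau^{-1}.$$

**Sampling error.** The bias of each moment is at most $C\tau$, which is below $\eta/2$ when $\tau\le c\epsilon^2$. Given independent samples of variance at most $\sigma^2$, where $\sigma\ge\eta$, a median of means has error at most $\eta/2$ with probability $1-\delta'$ once there are $C\sigma^2\eta^{-2}\log(1/\delta')$ samples [17].

At most $C$ moments do not depend on $B$, and their variances are at most $C\tau^{-4}$. At most $C|\mathcal N|$ moments depend on $B$, and their variances are at most $C\tau^{-2}$. By a union bound it suffices that
$$n\ge C\epsilon^{-4}\Big[\tau^{-4}\log\frac1\delta+\tau^{-2}\log\frac{|\mathcal N|}\delta\Big].$$
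The right side is at most $C(\epsilon\tau)^{-4}\log(1/\delta)$. This proves Theorem 2. ∎

**Full snapshots.** For $B,B'\in\mathcal V$,
$$\int\big(|V-B|^2-|V-B'|^2\big)d\mu_V=\int\big(2(B'-B)\cdot V+|B|^2-|B'|^2\big)d\mu_V .$$
The right side involves only words of weight at most one. A full snapshot therefore estimates it with bias at most $C\tau$ and variance at most $C\tau^{-1}$.

Maximize over $B'$ and then minimize over $B$, in finite uniform $\epsilon/4$-nets of $\mathcal V$ and $\mathcal V_0$ respectively. The value is at most $\epsilon^2/16$ if $V\in\mathcal V_0$, and at least $15\epsilon^2/16$ if $\operatorname{res}(V)\ge\epsilon$. The sampling argument above now gives the last row of the table in Section 1.

## 4 Examples

Both examples use positive integers $n_1,\dots,n_d$ and a partition $\{1,\dots,d\}=I_1\sqcup I_2$ such that
$$\sum_{i\in I_1}n_i^2=\sum_{i\in I_2}n_i^2 . \tag{10}$$
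For even $d$, take all $n_i=1$ and split the indices equally. For odd $d$, put $3,4$ on one side and $5$ on the other, and add equally many ones to each.

### 4.1 A wave that single snapshots cannot see

Let $\phi(x)=\sum_in_ix_i$ and $\mu=1+a\cos\phi$. Define
$$V_i=0\quad(i\in I_1),\qquad V_i=\partial_i\log\mu\quad(i\in I_2),$$
with $a>0$ a constant small enough that $V\in\mathcal V$. The stationary Fokker–Planck equation becomes the wave equation
$$\sum_{i\in I_1}\partial_i^2\mu=\sum_{i\in I_2}\partial_i^2\mu ,$$
which holds by (10). So $\mu_V=\mu$.

The function $\mu V_i$ has mean zero in each variable separately, and $S_i$ omits some variable. Hence $\mathbb E_\mu[V_i\mid x_{S_i}]=0$, and $\operatorname{res}(V)=\|V\|_{L^2(\mu)}\ge c$.

For $i\in I_1$, the increments of $X_i$ form a Brownian motion. The time reversed process is generated by the adjoint of $L$ in $L^2(\mu)$, whose drift is $\nabla\log\mu-V$. This drift vanishes in the components $i\in I_2$. So the reversed increments of those coordinates are Brownian on every finite interval, and hence so are their forward increments.

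The process $\phi(X(t))$ solves an autonomous SDE, and $V$ is a function of $\phi$. The increments of $X$ are therefore determined by $\phi(X(0))$ and $W$. The set $S=S_i\cup\{i\}$ omits an index $h$, and $n_h\ne0$. It follows that under $\mu$ the vector $X_S(0)$ is uniform and independent of $\phi(X(0))$.

Thus $X_S(0)$ is uniform and the increments of $X_i$ form an independent Brownian motion, exactly as for the zero drift. This proves Theorem 3. ∎

### 4.2 A cellular flow that attains the fourth power

We now build a drift for which every word of weight one, two or three averages to zero along any single coordinate. The construction balances a gradient field against a cellular flow in the plane, and then places that plane obliquely in $\mathbb T^d$.

**The planar field.** For small $a>0$ and $y\in\mathbb T^2$, set
$$g=1+a(\cos y_1+\cos y_2),\qquad\nu=\frac{g^3}{\int g^3dy},\qquad\psi=\nu\sin y_1\sin y_2 .$$
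With $\nabla^\perp=(-\partial_2,\partial_1)$, let
$$u=\tfrac12\nabla\log\nu,\qquad v=b\,\nu^{-1}\nabla^\perp\psi,\qquad U=u+v .$$
The current of $\nu$ under $U$ is $b\nabla^\perp\psi$. It is divergence free, so $\nu$ is stationary. We choose $b>0$ so that
$$\int|v|^2d\nu=\int|u|^2d\nu. \tag{11}$$

The quantities $a^{-2}\int|u|^2d\nu$ and $\int|\nabla\psi|^2\nu^{-1}dy$ are analytic in $a$ and positive at $a=0$. So the same holds for $b/a$. Consequently
$$U=aU^{(1)}+O(a^2)\quad\text{in every }C^k\text{ norm}, \tag{12}$$
where $U^{(1)}\neq0$ is a trigonometric polynomial of mean zero and degree one. Here and below, degree means degree in each variable.

**Lemma 3.** *Form the words from the planar drift $U$. If $1\le|w|\le3$, then $\nu\cdot w1$ is a trigonometric polynomial of degree at most six and mean zero.*

*Proof.* Let $\mathcal R_p$ consist of the functions $Q/g^p$, with $Q$ a trigonometric polynomial of degree at most $2p$. The components of $gU$ are trigonometric polynomials of degree at most two. So both differentiation and multiplication by a component of $U$ map $\mathcal R_p$ into $\mathcal R_{p+1}$. Hence $w1\in\mathcal R_{|w|}$, and $g^3\,w1$ has degree at most $|w|+3\le6$.

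Under $y\mapsto-y$, the density $\nu$ is even and $U$ is odd. Each $D_l$ reverses parity and $L$ preserves it. So words of weight one or three have mean zero.

In weight two, $L1=0$. Under $y_1\mapsto-y_1$, the component $U_1$ is odd while $U_2$ and $\nu$ are even. So $D_1D_21$ and $D_2D_11$ are odd in $y_1$ and have mean zero. For the remaining words, integration by parts gives
$$\int D_l^21\,d\nu=\int(U_l^2-2u_lU_l)\,d\nu=\int(v_l^2-u_l^2)\,d\nu .$$
This number is the same for $l=1,2$, since $\nu$ and $\psi$ are symmetric in $y_1,y_2$. It vanishes by (11). ∎

**Placing the plane.** Let $M$ be the integer $2\times d$ matrix whose $i$-th column is $n_i(1,7)^T$ for $i\in I_1$, and $n_i(-7,1)^T$ for $i\in I_2$. By (10), $MM^T=\lambda\,\mathrm{Id}$ with $\lambda>0$. Define
$$V(x)=M^TU(Mx),\qquad\mu(x)=\nu(Mx).$$
The current of $\mu$ is $M^T(\nu v)(Mx)$, whose divergence is $\lambda\operatorname{div}(\nu v)(Mx)=0$. So $\mu_V=\mu$. By (12), $V\in\mathcal V$ for $a\le c$. The operators of the two systems are related by
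$$D_i(f\circ M)=\sum_{l=1}^2M_{li}\,(D_lf)\circ M,\qquad L(f\circ M)=\lambda\,(Lf)\circ M .$$

If $k\in\mathbb Z^2$ is nonzero and $|k_1|,|k_2|\le6$, then neither $k_1+7k_2$ nor $k_2-7k_1$ vanishes. So every entry of $M^Tk$ is nonzero. Hence, for a trigonometric polynomial $Q$ of degree at most six, the average of $Q(Mx)$ over any one coordinate $x_h$ equals $\int Q\,dy$.

Lemma 3 now gives, for every $h$ and all values of the other coordinates,
$$\int\mu\,dx_h=1,\qquad\int\mu\cdot w1\,dx_h=0\quad(1\le|w|\le3). \tag{13}$$
The case $w=D_i$ shows that $\mathbb E_\mu[V_i\mid x_{S_i}]=0$. Since $M$ carries $dx$ to $dy$,
$$\operatorname{res}(V)^2=\int|V|^2d\mu=\lambda\int|U|^2d\nu\ge ca^2. \tag{14}$$

**The likelihood ratio.** Let $\mathbb P_0$ be the stationary law for the zero drift. Under it $X(0)$ is uniform, and $\xi(t)=X(t)-X(0)$ is an independent Brownian motion. Write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P_0)$. By Girsanov's theorem, the stationary law for $V$ has density
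$$\Lambda_t=\mu(X(0))\exp\Big(\int_0^tV(X)\cdot d\xi-\tfrac12\int_0^t|V(X)|^2dt'\Big)$$
on $[0,t]$. For $t\le3$ we have $\|\Lambda_t\|_2^2\le\|\mu\|^2e^{3\sup|V|^2}\le1+Ca^2$. Hence $\|\Lambda_t-1\|_2\le Ca$.

For smooth $f$, Itô's formula gives
$$\Lambda_tf(X(t))=(\mu f)(X(0))+\int_0^t\Lambda\,Lf(X)\,dt'+\sum_i\int_0^t\Lambda\,D_if(X)\,d\xi_i .$$
Start from $f=1$ and iterate, as in a stochastic Taylor expansion [18], stopping each branch when its weight first exceeds three. This yields
$$\Lambda_{3\tau}=\sum_{0\le|w|\le3}(\mu\cdot w1)(X(0))\,\mathcal I_w[1]+\sum_{w\in\mathcal W}\mathcal I_w\big[\Lambda\cdot(w1)(X)\big]. \tag{15}$$
Here $\mathcal W$ is a finite set of words of weight four or five. The symbol $\mathcal I_w[Y]$ denotes the iterated integral of $Y$ over $[0,3\tau]$, with $d\xi_i$ for each letter $D_i$ and $dt$ for each letter $L$, the leftmost letter being innermost. The Itô isometry and Minkowski's inequality give
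$$\|\mathcal I_w[Y]\|_2\le(3\tau)^{|w|/2}\sup_{t\le3\tau}\|Y_t\|_2. \tag{16}$$

**Hiding one starting value.** The likelihood ratio $\Lambda^{(h)}$ of an incomplete snapshot is the average of $\Lambda_{3\tau}$ over $X_h(0)$, with $\xi$ and the other starting values held fixed. The integrals $\mathcal I_w[1]$ depend only on $\xi$. By (13), the first sum in (15) therefore averages to exactly $1$.

For $w\in\mathcal W$, the function $w1$ is a polynomial in $V$ and its derivatives with no constant term. By (12), $w1=af_w+O(a^2)$ uniformly. Here $f_w$ is a finite combination of characters $e^{\mathrm ik\cdot x}$ in which every entry of $k$ is nonzero. Thus
$$\|\Lambda_t\,(w1)(X(t))-af_w(X(t))\|_2\le Ca^2 .$$
Each character contributes $e^{\mathrm ik\cdot X(0)}\mathcal I_w[e^{\mathrm ik\cdot\xi}]$, whose average over $X_h(0)$ is zero. Averaging is a contraction in $L^2$, so (16) gives
$$\|\Lambda^{(h)}-1\|_2^2\le Ca^4\tau^4\qquad\text{for every }h. \tag{17}$$

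**Proof of Theorem 1.** By (14) we may take $a=C\epsilon$ with $\operatorname{res}(V)\ge\epsilon$. For $\epsilon\le c$ this drift lies in $\mathcal V$, while the zero drift lies in $\mathcal V_0$.

The left side of (17) is a chi-square divergence, so it bounds the relative entropy of one snapshot, whichever $h$ is chosen. By the chain rule, $N$ adaptively chosen snapshots have relative entropy $\mathrm{KL}\le CN\epsilon^4\tau^4$.

The Bretagnolle–Huber inequality [19, Ch. 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
$$CN\epsilon^4\tau^4\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta .$$
This proves Theorem 1. ∎

**Sparse alternatives.** When $d\ge2m+3$, the construction can be made on the first $2m+3$ coordinates, with zero drift on the others. Every paired snapshot, and every $S_i$, omits one of these coordinates. So the bound for paired snapshots persists even if each component of the true drift is known to have at most $2m+3$ inputs.

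**Euclidean state space.** Theorem 1 also holds on $\mathbb R^d$, the state space of [1], provided that $i\in S_i$ for all $i$. The class $\mathcal V$ then consists of the drifts that obey the same bounds and have a stationary density.

To see this, choose $a$ so that $\operatorname{res}(V)\ge2\epsilon$ and $V$ obeys the bounds with $K/2$. Its current has the form $A\nabla(\psi\circ M)$, with $A$ a constant antisymmetric matrix. Put $\omega_R(x)=\prod_i\exp\big(-\sqrt{1+x_i^2/R^2}\,\big)$ and
$$B_R=\tfrac12\nabla\log\omega_R,\qquad V_R=\tfrac12\nabla\log(\omega_R\mu)+\frac{A\nabla(\omega_R\cdot\psi\circ M)}{\omega_R\mu}.$$
These drifts have stationary densities proportional to $\omega_R$ and $\omega_R\mu$. They differ from $0$ and $V$ by $O(1/R)$ in $C^s$, and $\operatorname{res}(B_R)=0$.

On each period cell, $\omega_R$ is constant up to a factor $1+O(1/R)$. With (13), this gives $\operatorname{res}(V_R)\to\operatorname{res}(V)$. With Girsanov's theorem and Pinsker's inequality, it also shows that a snapshot is within $o(1)$ in total variation of a torus snapshot accompanied by an independent cell label. The label has the same law in both cases. Letting $R\to\infty$ with $N$ fixed gives the same inequality for the error probabilities.

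## 5 Dimensionality

The constants in Lemma 2 depend on $d$, and we do not claim that they grow polynomially. One measure of the size of the drift, its mean square Jacobian, does satisfy an exact identity. It involves no input sets.

**Theorem 4.** *For every $V\in\mathcal V$,*
$$\sum_{i,j}\int(\partial_iV_j)^2d\mu_V=2\sum_i\int D_iLD_i1\,d\mu_V+2\sum_{i<j}\int[D_i,D_j]^21\,d\mu_V .$$
*For $\tau\le1$, given $n$ independent stationary four-frame records of each pair $(X_i,X_j)$, this quantity can be estimated with root mean square error at most*
$$C_K\big(d\,\tau^{-2}n^{-1/2}+d^5\tau\big).$$
*Moreover, if every pair of coordinates of the stationary solution is a standard Brownian motion on $\mathbb T^2$, then $V=0$.*

*Proof.* We have $\partial_iLV_i=L\partial_iV_i+\sum_j\partial_iV_j\,\partial_jV_i$. Stationarity, applied to $V_i^2$, gives $\int V_iLV_i\,d\mu_V=-\frac12\int|\nabla V_i|^2d\mu_V$. Hence
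$$2\int D_iLD_i1\,d\mu_V=\sum_j\int\big(2\partial_iV_j\,\partial_jV_i-(\partial_jV_i)^2\big)d\mu_V=\sum_j\int\big((\partial_iV_j)^2-(\Omega^V_{ij})^2\big)d\mu_V .$$
Summing over $i$ proves the identity.

Estimate each term on its right side by a sample mean of the statistics in Lemma 1. There are at most $d^2$ terms, so the total bias is at most $C_Kd^5\tau$. The records of each pair serve at most three terms, and different pairs have independent records. So the total variance is at most $C_Kd^2\tau^{-4}/n$.

If all pairs are Brownian, the estimator has the same mean as for the zero drift. Letting $\tau\to0$ gives $\nabla V=0$. The constant $V$ then equals the mean velocity, which is zero. ∎

The last statement fails for single coordinates. In the example of Section 4.1, every coordinate is a Brownian motion although $V\ne0$.

## 6 Conclusions

The local sampling scheme of [1] cannot verify the sparsity on which it relies. For equation (1), taking its snapshots two at a time makes verification possible, with the same four frames. For $\tau\le c\epsilon^2$ the cost is of order $(\epsilon\tau)^{-4}$, and no scheme of the same duration that omits a coordinate has a better order.

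**Frames and duration.** Theorem 1 allows continuous observation within each snapshot. Extra frames in the same time window, higher order differences and other kernels therefore cannot lower the exponent. One must lengthen the window or measure the whole initial state.

**Open questions.** Theorem 2 assumes a known noise level, a compact state space and $\tau\le c\epsilon^2$. We do not know whether paired snapshots detect an arbitrarily small residual at a fixed $\tau$. Nor do we know whether the constant in Theorem 2 can be made polynomial in $d$, as it is in Theorem 4.
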